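# Sharp limits for copulas built from finitely many evaluations of bivariate copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product of bivariate copulas along the edges of a graph gives a multivariate copula in closed form. Its marginal on each edge is, however, a damped version of the corresponding factor, and the damping exponents around a vertex add up to at most one. We determine how much of this loss can be avoided by explicit constructions, that is, constructions which accept arbitrary bivariate inputs and inspect them near finitely many points to return each value. For general copulas the bound one cannot be exceeded. If no form is imposed on the marginals, the attainable accuracies in total variation are given exactly by the matching polytope. When the inputs and the output are extreme-value copulas, the attainable exponents are characterized on every graph by a linear system indexed by the induced paths. On trees the sharp bound is then two, and a new class of copulas, evaluated by convex minimization, attains it. In particular, arbitrary bivariate extreme-value copulas can be joined explicitly and without damping into an extreme-value copula if and only if the graph is a disjoint union of paths.

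## 1 Introduction

Describing the joint behavior of many random variables is much harder than describing that of two. Sklar's theorem reduces the task to the choice of a copula, a distribution function on $[0,1]^d$ with uniform marginals [17]. Since bivariate copulas are plentiful, a natural plan is to attach one to each edge of a graph and to assemble them. Ideally the result has both a wide range of dependence and a closed form [11, Section 4.1].

Existing methods for arbitrary bivariate copulas deliver one of these two properties. Markov trees and vines [1] reproduce any copulas on the edges of a tree, but their distribution functions are integrals. The same is true of the description of all trivariate copulas with two given marginals [4], and of the tree-structured extreme-value copulas of Hu, Peng and Segers [9].

Products of transformed copulas [5, 13, 15] need no integration. Mazo, Girard and Forbes [16] arranged them along a graph in the Product of Bivariate Copulas (PBC) model, and showed that the dependence on an edge then decays with the number of neighbors. At a vertex with $n$ neighbors, the upper tail dependence coefficient is at most $1/n$. Even on a chain it cannot exceed $1/2$.

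Is this tradeoff a defect of the product, or the price of any closed form? The closest negative results that we know concern one fixed type of formula. Genest, Quesada Molina and Rodríguez Lallena [7] showed that a bivariate copula cannot in general be used to join multivariate marginals. Ressel [18] characterized the functions whose composition with distribution functions is again a distribution function. Neither result excludes other formulas.

This paper answers the question for every rule that obtains each value of its output by inspecting the bivariate inputs near finitely many points. The points may depend on the inputs, and the rule need not be continuous or measurable. We measure the retained dependence by the sum, around a vertex, of the exponents in the damped marginals (2) below. This sum equals one in the PBC model, and equals the number of neighbors when nothing is lost.

- For general copulas, the largest possible sum is one, so the product is optimal on every graph.
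- For extreme-value inputs and output, it is still one if the inspected points are fixed, measurably, in advance.
- For extreme-value inputs and output with adaptively chosen points, it is two on trees. We also find the exact set of attainable exponents on every graph.

The bounds one and two hold even for rules defined only on a small open set of inputs.

Section 2 recalls the product construction and defines explicit rules. Section 3 treats general copulas. Section 4 introduces a new class of extreme-value copulas, and Section 5 states its optimality. Section 6 discusses computation and the scope of the results. The Appendix contains the proofs.

## 2 Products of copulas and explicit rules

Let $G$ be a simple graph with vertices $1,\dots,d$ and a nonempty edge set $S$. Write $i\sim j$ for adjacent vertices and $n_i$ for the number of neighbors of $i$. An *input* is a family $\mathbf C=(C_{ij})_{\{ij\}\in S}$ of bivariate copulas, with $C_{ji}(v,u)=C_{ij}(u,v)$. Choose an exponent $\theta_{ij}\in(0,1]$ for each ordered pair $i\sim j$, and put

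$$\Theta_i=\sum_{j\sim i}\theta_{ij}.$$

If $\Theta_i\le1$ for all $i$, Liebscher's construction [15] gives the copula

$$\overline C(u)=\prod_{i=1}^d u_i^{1-\Theta_i}\prod_{\{ij\}\in S}C_{ij}\big(u_i^{\theta_{ij}},u_j^{\theta_{ji}}\big).\tag{1}$$

The PBC model is the case $\theta_{ij}=1/n_i$. The marginal of (1) on an edge is Khoudraji's transform [13] of the input,

$$\overline C_{ij}(u,v)=u^{1-\theta_{ij}}v^{1-\theta_{ji}}C_{ij}\big(u^{\theta_{ij}},v^{\theta_{ji}}\big).\tag{2}$$

It equals $C_{ij}$ when both exponents are one, and approaches independence when either exponent tends to zero. The right-hand side of (2) is a copula whatever the sums $\Theta_i$, so one may try to obtain these marginals by another formula.

**Definition 1.** A *rule* assigns a $d$-dimensional copula $\overline C$ to each input in its domain. It *realizes* $\theta=(\theta_{ij})$ if (2) holds on every edge for every such input. Nothing is required of non-adjacent pairs.

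Recall from [8] that the extreme-value, or max-stable, copulas are those of the form $C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$ with

$$\ell(x)=\int\max_i(x_iw_i)\,H(dw).\tag{3}$$

Here the spectral measure $H$ is a finite measure on the unit simplex satisfying $\int w_i\,dH=1$ for all $i$. In dimension two, $\ell$ is determined by the convex Pickands function $A(s)=\ell(1-s,s)$.

We work in two settings.

- In the *general setting*, all copulas are allowed. An input is represented by the functions $C_{ij}$ on $[0,1]^2$.
- In the *max-stable setting*, the inputs and the output are extreme-value copulas. An input is represented by the Pickands functions $A_{ij}$ on $[0,1]$.

Open sets of inputs refer to the uniform distance between representing functions.

**Definition 2.** A *certificate* for $(\mathbf C,u)$ is a finite set $P$ with the following property: every input in the domain whose representing functions agree with those of $\mathbf C$ on some neighborhood of $P$ gives the same output value at $u$. A rule is *explicit* if every pair $(\mathbf C,u)$ has a certificate. It is *non-adaptive* if there are Borel maps $p_1,\dots,p_m$ such that $\{p_1(u),\dots,p_m(u)\}$ is a certificate for all $\mathbf C$ and $u$.

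The notion of a certificate, and the idea of modifying an input away from its certificate, come from decision tree complexity [2].

**Example 1.** Consider any procedure that stops after finitely many evaluations of the representing functions or their derivatives. The points evaluated form a certificate, so the rule is explicit. This covers products, finite mixtures, nested compositions, Bernstein and checkerboard approximations, and their finite combinations. The product (1) is non-adaptive in both settings.

On a tree, every $\theta$ is realized by some rule: apply the Markov tree construction, or its extreme-value version [9, Section 3.1], to the copulas (2). The obstructions found below on trees are therefore due to explicitness alone.

## 3 Optimality of the product form

The first theorem shows that the constraint on the exponents in (1) binds every explicit rule.

**Theorem 1.** *In the general setting, $\theta$ is realized by an explicit rule on some nonempty open set of inputs if and only if $\Theta_i\le1$ for all $i$. In that case the product* (1) *realizes $\theta$ on all inputs.*

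One might hope to do better by giving up the form (2). To examine this, let $d_{TV}(C,C')$ be the largest difference between the probabilities that $C$ and $C'$ give to a Borel set. A matching is a set of pairwise disjoint edges. The *matching polytope* is the convex hull of the indicator vectors of matchings.

**Theorem 2.** *Let $x\in[0,1]^S$. In the general setting, there is an explicit rule, defined on all inputs, which always satisfies*

$$d_{TV}(\overline C_{ij},C_{ij})\le1-x_{ij},\qquad\{ij\}\in S,$$

*if and only if $x$ belongs to the matching polytope of $G$.*

The smallest worst-case error over all edges is therefore $1-1/\chi'_f$, where $\chi'_f$ is the fractional chromatic index. It can be read from Edmonds' description of the polytope [6], and equals $\max_in_i$ on a tree. Thus the factor $1/n$ of [16] reappears without any assumption on the form of the marginals.

## 4 A new class of max-stable copulas

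Extreme-value copulas have a convexity property that the product does not exploit. For a path $\gamma=(1,\dots,k)$ with $k\ge2$ and for $u\in(0,1]^k$, define

$$C_\gamma(u)=\max_{0<v\le u}\ \frac{C_{12}(v_1,v_2)\,C_{23}(v_2,v_3)\cdots C_{k-1,k}(v_{k-1},v_k)}{v_2\cdots v_{k-1}},\tag{4}$$

where inequalities between vectors are componentwise. Set $C_\gamma(u)=0$ if a coordinate vanishes, and $C_\gamma(u)=u$ if $\gamma$ is a single vertex.

The ratio in (4) is formula (1) with all exponents equal to one. It need not be increasing, and (4) is its smallest increasing majorant.

**Theorem 3.** *If the $C_{i,i+1}$ are extreme-value copulas, then the maximum in* (4) *is attained, and $C_\gamma$ is an extreme-value copula whose marginal on $\{i,i+1\}$ is exactly $C_{i,i+1}$. This rule is explicit, with certificates of at most $k-1$ points.*

On the logarithmic scale, (4) is an optimized form of Hunter's bound for a union [10]. For $k=3$ it reduces to the bound of Lai and Robbins [14] on an expected maximum, which a countermonotone pair attains. Our proof uses a chain of densities with monotone likelihood ratios. Such chains play a similar extremal role in group privacy [3].

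**Example 2.** Two Gumbel copulas with any parameters $\alpha,\beta\ge1$ are joined by

$$\ell(x_1,x_2,x_3)=\min_{t\ge x_2}\Big\{(x_1^\alpha+t^\alpha)^{1/\alpha}+(t^\beta+x_3^\beta)^{1/\beta}-t\Big\}.$$

For $\alpha=\beta=2$, the upper tail dependence coefficient is $2-\sqrt2>1/2$ on both edges, and $2-\sqrt3$ for the outer pair.

On a general graph, we multiply copulas of the form (4). A path is *induced* if $G$ has no edges between its vertices other than those of the path. Single vertices count as induced paths, and a path is identified with its reversal. Consider numbers $q_{\gamma i}\ge0$, indexed by the induced paths $\gamma$ and their vertices $i$, such that

$$\begin{aligned}
\sum_{\gamma\ni i}q_{\gamma i}&=1&&\text{for every vertex } i,\\
\sum_{\gamma\ni i,j}q_{\gamma i}&=\theta_{ij}&&\text{for every ordered pair } i\sim j,\\
\theta_{ji}\,q_{\gamma i}&=\theta_{ij}\,q_{\gamma j}&&\text{for every }\gamma\text{ and every edge }\{ij\}\text{ of }\gamma.
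\end{aligned}\tag{5}$$

The proposed class consists of the copulas

$$\overline C(u)=\prod_\gamma C_\gamma\big((u_i^{q_{\gamma i}})_{i\in\gamma}\big).\tag{6}$$

Using only vertices and edges gives back (1).

**Proposition 1.** *(i) If $q$ solves* (5)*, then* (6) *is an explicit rule in the max-stable setting, and it realizes $\theta$ on all inputs.*

*(ii) If $G$ is a forest and $\Theta_i\le2$ for all $i$, then* (5) *has a solution.*

## 5 Dependence properties and optimality

The main result is that no explicit rule attains exponents beyond those of the class (6).

**Theorem 4.** *The following statements hold in the max-stable setting.*

*(i) On any graph, $\theta$ is realized by an explicit rule defined on all inputs if and only if* (5) *has a solution.*

*(ii) If $\theta$ is realized by an explicit rule on some nonempty open set of inputs, then $\Theta_i\le2$ for all $i$. On a forest this condition is also sufficient.*

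*(iii) On any graph, $\theta$ is realized by a non-adaptive rule on some nonempty open set of inputs if and only if $\Theta_i\le1$ for all $i$.*

The number two has a simple origin. Seen from a vertex $i$, the spectral measure couples the ratios $w_j/w_i$, $j\sim i$, and the $j$-th ratio is positive with probability $\theta_{ij}$. Lemma 2 in the Appendix shows that, for a dense set of inputs, an explicit rule must couple any two positive ratios along decreasing curves. Three quantities cannot move in pairwise opposite directions, so at most two ratios are positive at a time.

**Corollary 1.** *An explicit rule with $\overline C_{ij}=C_{ij}$ on all edges and for all inputs exists in the general setting if and only if $S$ is a matching. In the max-stable setting, it exists if and only if $G$ is a disjoint union of paths.*

**Example 3.** In a complete graph, the only induced paths are vertices and edges. System (5) then reduces to $\Theta_i\le1$, so the product is optimal even in the max-stable setting.

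On a tree, one may take $\theta_{ij}=\min(1,2/n_i)$ in place of $1/n_i$. The dependence in (2) is largest when $C_{ij}(u,v)=\min(u,v)$, which gives a Marshall–Olkin copula. With $\alpha=\theta_{ij}$ and $\beta=\theta_{ji}$, its Spearman's rho, Kendall's tau and upper tail dependence coefficient are [17]

$$\rho=\frac{3\alpha\beta}{2\alpha+2\beta-\alpha\beta},\qquad\tau=\frac{\alpha\beta}{\alpha+\beta-\alpha\beta},\qquad\lambda=\min(\alpha,\beta).$$

Table 1: Largest values of $(\rho,\tau,\lambda)$ on an edge $\{ij\}$ of a tree.

| $(n_i,n_j)$ | PBC model | Class (6) with $\theta_{ij}=\min(1,2/n_i)$ |
|---|---|---|
| $(2,2)$ | $(3/7,\ 1/3,\ 1/2)$ | $(1,\ 1,\ 1)$ |
| $(2,3)$ | $(1/3,\ 1/4,\ 1/3)$ | $(3/4,\ 2/3,\ 2/3)$ |
| $(3,3)$ | $(3/11,\ 1/5,\ 1/3)$ | $(3/5,\ 1/2,\ 2/3)$ |
| $(4,4)$ | $(1/5,\ 1/7,\ 1/4)$ | $(3/7,\ 1/3,\ 1/2)$ |

## 6 Computation and scope

### 6.1 Computation

Each factor of (6) is the value of a convex program in the variables $-\log v_i$. Few factors are needed. The last line of (5) leaves one unknown per path, and the first two lines then amount to $d+|S|$ equations. By Carathéodory's theorem, a solvable system has a solution using at most $d+|S|$ paths.

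The edge marginals (2) require no optimization, so they can be fitted pairwise. The copula (6) need not have a $d$-dimensional density.

### 6.2 Scope

The impossibility proofs use irregular inputs. For formulas of bounded length, restricting the domain to smooth inputs does not help.

**Proposition 2.** *In either setting, consider a rule defined on all inputs whose representing functions are $C^\infty$ in the interior of their domain. Suppose it has certificates of bounded size. If it realizes $\theta$, or satisfies the bounds of Theorem 2, then so does some explicit rule defined on all inputs.*

These results concern rules that accept unspecified inputs. They do not exclude closed forms for particular parametric families. Theorem 4 also assumes that the output is max-stable.

## A Appendix

### Proof of Theorem 1

Only necessity needs a proof. Call the vertex under study $0$ and its neighbors $1,\dots,n$. Put $\alpha_j=\theta_{0j}$ and $\beta_j=\theta_{j0}$.

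For all large $m$, the domain contains an input in which each $C_{0j}$ has a density that is at least $1/m$ and is constant on the cells of the regular $m\times m$ grid. To obtain one, mix checkerboard approximations with the independence copula. Let $\kappa_j(z,\cdot)$ be the conditional law, under $C_{0j}$, of the second coordinate given that the first equals $z$. Let $\mu$ be the uniform law on $J=(1-1/m,1]$ and let $p=m^{-2}$. Then $\kappa_j(z,\cdot)\ge p\mu$.

Fix $k$ and cut $J$ into $k$ equal intervals $J_r$, $r\in\mathbb Z_k$, with uniform laws $\mu_r$. For $U\sim\overline C$, the numbers

$$h_{jl}(r,r')=\Pr\big(U_j^{\beta_j}\in J_r,\ U_l^{\beta_l}\in J_{r'}\big),\qquad j\ne l,$$

are determined by finitely many values of $\overline C$. Let $P$ be the union of certificates for these values.

Choose finitely many disjoint closed intervals $T\subset(0,1)$, of total length at least $1/2$, such that no image $T^{\alpha_j}$ contains a multiple of $1/m$ or a coordinate of a point of $P$. These intervals can be taken as short as we wish.

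By Lyapunov's convexity theorem [19, Theorem 5.5], finitely many nonatomic finite measures can be split simultaneously in any given proportions. Hence each $T$ contains $k$ disjoint Borel sets, indexed by $r\in\mathbb Z_k$, each carrying the fraction $p/k$ of the mass of $T$ for $du$ and for all the measures $d(u^{\alpha_j})$. Let $B_r$ be the union over $T$ of the sets with index $r$. The set $B=\bigcup_rB_r$ has Lebesgue measure $|B|\ge p/2$.

Given shifts $s_1,\dots,s_n\in\mathbb Z_k$, replace $\kappa_j(u^{\alpha_j},\cdot)$ by

$$\mu_{r+s_j}\quad\text{if }u\in B_r,\qquad\frac{\kappa_j(u^{\alpha_j},\cdot)-p\mu}{1-p}\quad\text{if }u\in\Big(\bigcup T\Big)\setminus B,$$

and leave it unchanged elsewhere. The old kernel is constant on each $T^{\alpha_j}$, and its integral over that interval is preserved. The new kernel therefore defines a copula $C'_{0j}$, which equals $C_{0j}$ whenever the first argument lies outside the intervals $T^{\alpha_j}$.

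If these intervals are short enough, the new input lies in the domain. It agrees with the old input near $P$, so the numbers $h_{jl}(r,r')$ are unchanged.

Let $U$ now follow the new output, and define

$$D_j=\bigcup_r\big\{U_0\in B_r,\ U_j^{\beta_j}\in J_{r+s_j}\big\}.$$

By (2), $(U_0,U_j)$ is distributed as the componentwise maximum of two independent pairs. The first is $(V_0^{1/\alpha_j},V_j^{1/\beta_j})$ with $(V_0,V_j)\sim C'_{0j}$. The second has distribution function $u^{1-\alpha_j}v^{1-\beta_j}$. Keeping only the event that the first pair gives both maxima, we get

$$\Pr(D_j)\ge c_j\int_Bu^{1-\alpha_j}\,d(u^{\alpha_j})=c_j\alpha_j|B|,\qquad c_j=(1-1/m)^{(1-\beta_j)/\beta_j}.$$

On the other hand, $\Pr(D_j\cap D_l)\le\sum_rh_{jl}(r+s_j,r+s_l)$. The average of this bound over all shifts is at most $1/k$. For some choice of shifts, Bonferroni's inequality thus gives

$$|B|\sum_jc_j\alpha_j\le\Pr\Big(\bigcup_jD_j\Big)+\frac{n^2}k\le|B|+\frac{n^2}k.$$

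Divide by $|B|\ge p/2$, let $k\to\infty$, and then let $m\to\infty$. This yields $\sum_j\alpha_j\le1$. ∎

### Proof of Theorem 2

Suppose that $x_{ij}=\Pr(\{ij\}\in\mathcal M)$ for a random matching $\mathcal M$. The finite mixture

$$\overline C(u)=E\Big[\prod_{\{ij\}\in\mathcal M}C_{ij}(u_i,u_j)\prod_{i\text{ unmatched}}u_i\Big]$$

is explicit. Its edge marginals are $x_{ij}C_{ij}(u,v)+(1-x_{ij})uv$, which proves sufficiency.

Conversely, start from the input made of independence copulas. Fix $k$ and $\eta\in(0,1)$, and put $a(u)=\lfloor ku\rfloor\in\mathbb Z_k$. The law of $(a(U_1),\dots,a(U_d))$ is determined by finitely many output values. Let $P$ be the union of their certificates.

Choose a finite union of intervals $Z\subset[0,1]$ that is a neighborhood in $[0,1]$ of all coordinates of points of $P$, and has measure $\eta/k$ in each interval $[r/k,(r+1)/k)$. Split its complement into finitely many intervals on which $a$ is constant. Cut each of these into $k$ equal parts, and let $b(u)\in\mathbb Z_k$ be the index of the part containing $u$.

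Given shifts $s_{ij}\in\mathbb Z_k$ for the ordered pairs $i\sim j$, set

$$\Gamma_{ij}=\{(u,v):\ u,v\notin Z,\ a(v)=b(u)+s_{ij},\ a(u)=b(v)+s_{ji}\}.$$

Let $C'_{ij}$ have density $1$ where $u\in Z$ or $v\in Z$, density $k^2$ on $\Gamma_{ij}$, and density $0$ elsewhere. Its marginals are uniform, because $\eta+k^2(1-\eta)/k^2=1$.

The product of any two of the intervals splitting the complement of $Z$ receives its Lebesgue measure. Hence $C'_{ij}(u,v)=uv$ on $Z^2$, and the law of $(a(U_i))_i$ is the same under the new output.

The set $\Gamma_{ij}$ has mass $(1-\eta)^2$ under $C'_{ij}$. So the event $D_{ij}=\{(U_i,U_j)\in\Gamma_{ij}\}$ has probability at least $x_{ij}-2\eta$ under the new output. For $j\ne l$,

$$D_{ij}\cap D_{il}\subset\{a(U_j)-a(U_l)=s_{ij}-s_{il}\},$$

and the probability of the last event averages to $1/k$ over the shifts.

For some shifts, therefore, the edges whose events occur form a matching with probability at least $1-d^3/k$. Replace this edge set by the empty set when it is not a matching. We obtain a random matching containing each $\{ij\}$ with probability at least $x_{ij}-2\eta-d^3/k$.

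The matching polytope is compact, and is stable under decreasing coordinates within $[0,1]^S$. Letting $\eta\to0$ and $k\to\infty$ shows that it contains $x$. ∎

### Proof of Theorem 3

Let $\ell_i$ and $A_i$ correspond to $C_{i,i+1}$. With $x_i=-\log u_i$, formula (4) becomes

$$-\log C_\gamma(u)=\min_{t\ge x}\Phi(t),\qquad\Phi(t)=\sum_{i=1}^{k-1}\ell_i(t_i,t_{i+1})-\sum_{i=2}^{k-1}t_i.$$

For $z\in[0,\infty)^k$ we have

$$\max_iz_i\le\sum_{i=1}^{k-1}\max(z_i,z_{i+1})-\sum_{i=2}^{k-1}z_i.\tag{7}$$

Indeed, the right-hand side equals $\sum_i z_i-\sum_i\min(z_i,z_{i+1})$. This is the integral over $c>0$ of the number of runs of consecutive indices in $\{i:z_i>c\}$. In particular, equality holds in (7) if $z_j\ge\min(z_i,z_l)$ whenever $i<j<l$.

Since $\max(x,y)\le\ell_i(x,y)\le x+y$, we get $\max_it_i\le\Phi(t)\le\sum_it_i$. The minimum is therefore attained in the compact set $\{t\ge x:\max_it_i\le\sum_ix_i\}$, and it depends continuously on the input.

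*Max-stability and marginals.* Both properties pass to limits, so it suffices to treat a dense set of inputs. Bivariate spectral measures with finite support in the interior of the simplex give such a set. To see this, contract a spectral measure slightly towards the center, then concentrate its mass on each cell of a fine partition at the barycenter of that mass.

For these inputs,

$$\ell_i(x,y)=\int_0^1\max\big(x,yQ_i(p)\big)\,dp,$$

where $Q_i$ is a positive nondecreasing step function with integral one. Define on $[0,1]$

$$f_1=1,\qquad f_{i+1}(s)=f_i(s)\,Q_i\Big(\int_0^sf_i\Big).$$

A change of variables shows inductively that each $f_i$ is a positive step density and that $\int\max(xf_i,yf_{i+1})=\ell_i(x,y)$. Consequently $\ell(x)=\int\max_ix_if_i$ has the form (3) and the required marginals. Moreover, $f_j/f_i$ is nondecreasing for $i<j$.

It remains to show that $\ell(x)=\min_{t\ge x}\Phi(t)$. Integrating (7) gives $\ell(x)\le\ell(t)\le\Phi(t)$ for $t\ge x$.

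For the reverse inequality, put $h=\max_ix_if_i$ and $t_j=\min_sh(s)/f_j(s)$, the minimum being attained at $s_j$. Then $t\ge x$, $\max_it_if_i=h$, and $t_jf_j(s_j)=h(s_j)$. Let $i<j<l$. Monotonicity of the ratios gives

$$t_jf_j(s)\ge t_if_i(s)\quad\text{for }s\ge s_j,\qquad t_jf_j(s)\ge t_lf_l(s)\quad\text{for }s\le s_j.$$

So equality holds in (7) for $z_i=t_if_i(s)$ and every $s$. Integrating gives $\Phi(t)=\int h=\ell(x)$.

*Certificates.* Let $t^*$ be a minimizer, and extend $\ell_i$ to a convex function on $\mathbb R^2$ by taking positive parts of its arguments. By the optimality condition for convex programs, there are subgradients $g_i$ of $\ell_i$ at $(t_i^*,t_{i+1}^*)$ such that $t^*$ minimizes

$$\Lambda(t)=\sum_{i=1}^{k-1}g_i\cdot(t_i,t_{i+1})-\sum_{i=2}^{k-1}t_i$$

over $t\ge x$. By homogeneity, $g_i\cdot z\le\ell_i(z)$, with equality at $z=(t_i^*,t_{i+1}^*)$.

Let $p_i$ minimize the nonnegative convex function $A_i(s)-g_i\cdot(1-s,s)$ on $[0,1]$. When $t_i^*+t_{i+1}^*>0$, take $p_i=t_{i+1}^*/(t_i^*+t_{i+1}^*)$.

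Suppose that Pickands functions $A_i'$ agree with $A_i$ near $p_i$. Local minima of convex functions are global, so $g_i\cdot z\le\ell_i'(z)$ for all $z\ge0$, again with equality at $(t_i^*,t_{i+1}^*)$. Thus $\Phi'\ge\Lambda$ on $\{t\ge x\}$ and $\Phi'(t^*)=\Lambda(t^*)$. The minimum is unchanged, so the points $p_i$ form a certificate. ∎

### Proof of Proposition 1

(i) By Theorem 3, the function (6) is a product of max-stable distribution functions, each given by an explicit rule. The first line of (5) makes its univariate marginals uniform.

Fix an edge $\{ij\}$. An induced path containing $i$ and $j$ contains this edge. For such paths, (5) gives $(q_{\gamma i},q_{\gamma j})=c_\gamma(\theta_{ij},\theta_{ji})$ with $\sum_\gamma c_\gamma=1$. By homogeneity of $\ell_{ij}$, their contribution to $\overline C_{ij}(u,v)$ is

$$\prod_\gamma C_{ij}(u^{\theta_{ij}},v^{\theta_{ji}})^{c_\gamma}=C_{ij}(u^{\theta_{ij}},v^{\theta_{ji}}).$$

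The other paths contribute $u^{1-\theta_{ij}}v^{1-\theta_{ji}}$.

(ii) At each vertex $i$, place half-open intervals of lengths $\theta_{ij}$, $j\sim i$, end to end in $[0,2)$. Let $Z$ be uniform on $[0,1)$, and let $N_i$ be the set of neighbors whose interval contains $Z$ or $Z+1$. Then $|N_i|\le2$ and $\Pr(j\in N_i)=\theta_{ij}$.

Grow a random path from $i$ as follows. Draw $N_i$ and move to each of its elements. On reaching a vertex $k$ from $k'$, draw $N_k$ conditionally on $k'\in N_k$, and move to its other element if there is one. In a forest this produces an induced path. It equals $\gamma$ with probability

$$q_{\gamma i}=\frac{\prod_{k\in\gamma}\Pr(N_k\text{ is the set of neighbors of }k\text{ in }\gamma)}{\prod_{k\in\gamma\setminus\{i\}}\theta_{kk'}},$$

where $k'$ is the neighbor of $k$ in the direction of $i$.

The first two lines of (5) hold by construction. Moving the starting point from $i$ to its neighbor $j$ in $\gamma$ replaces the factor $\theta_{ji}$ in the denominator by $\theta_{ij}$ and changes nothing else. This gives the third line. ∎

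### Proof of Theorem 4

All the sufficiency statements follow from (1) and Proposition 1. For necessity, fix an explicit rule realizing $\theta$ on a nonempty open set $\mathcal U$ of inputs.

#### Generic inputs

We use only inputs of the form

$$\ell_{ij}(\theta_{ij}x,\theta_{ji}y)=\int\max(x,yr)\,\sigma_{ij}(dr),$$

where $\sigma_{ij}$ has compact support $K_{ij}\subset(0,\infty)$, total mass $\theta_{ij}$ and first moment $\theta_{ji}$. Every such measure defines an extreme-value copula. The measure $\sigma_{ji}$ is the image of $r\,\sigma_{ij}(dr)$ under $r\mapsto1/r$. Inputs with finitely supported $\sigma_{ij}$ are dense, as shown in the proof of Theorem 3.

Let $H$ be the spectral measure of the output. Comparing (2) with (3) gives

$$\int\min(zw_i,w_j)\,H(dw)=\int\min(z,r)\,\sigma_{ij}(dr)=:R_{ij}(z),\qquad z>0.$$

Taking right derivatives in $z$ shows that

$$\text{under the probability }w_i\,H(dw),\text{ the ratio }w_j/w_i\text{ has law }\sigma_{ij}+(1-\theta_{ij})\delta_0.\tag{8}$$

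The function $R_{ij}$ is a reparametrization of the Pickands function:

$$R_{ij}(z)=(\theta_{ij}z+\theta_{ji})\Big[1-A_{ij}\Big(\frac{\theta_{ji}}{\theta_{ij}z+\theta_{ji}}\Big)\Big].$$

A *redistribution* on an interval $(c,c')$ moves the mass of $\sigma_{ij}$ in that interval to points of $[c,c']$, preserving its total and its first moment. It changes $R_{ij}$ by at most $c'-c$. It leaves $R_{ij}(z)$ unchanged for $z\notin(c,c')$, because $r\mapsto\min(z,r)$ is then affine on $[c,c']$.

Call an input *generic* if the measures $\sigma_{ij}$ are nonatomic and the sets $\log K_{ij}$, one per edge, are disjoint with a union that is linearly independent over $\mathbb Q$. This does not depend on the orientation of the edges. Linear independence has two consequences.

- **(G1)** For distinct neighbors $j,l$ of $i$, the map $(a,b)\mapsto a/b$ is injective on $K_{ij}\times K_{il}$.
- **(G2)** If one element of $K_{ij}$ is chosen for each edge of an oriented cycle, the product of these elements is not one.

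**Lemma 1.** *An input with finitely supported measures $\sigma_{ij}$ can be made generic by spreading each atom over an arbitrarily small neighborhood, preserving its mass and mean. Given a vertex $0$ and a meager set $N\subset(0,\infty)^2$, one can also ensure that $K_{0j}\times K_{0l}$ misses $N$ for all distinct neighbors $j,l$ of $0$.*

*Proof.* We use Mycielski's theorem in the following form [12, Theorem 19.1 and Exercise 8.8]. Given countably many meager sets $N_n\subset(0,\infty)^{k_n}$ and finitely many open intervals, there is a compact set $K\subset(0,\infty)$ without isolated points that meets each interval and has no $k_n$-tuple of distinct points in $N_n$.

Orient the edges, with those at $0$ pointing away from $0$. For each edge and each atom, choose a small interval on either side of the atom, all these intervals being disjoint. Apply the theorem to $N$ and to the sets $\{\sum_l c_l\log r_l=0\}$, where $c$ ranges over the nonzero integer vectors of any length.

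The intersection of $K$ with each interval carries a compactly supported nonatomic probability. Replace each atom by the combination of its two probabilities that has the same mass and mean. ∎

In particular, $\mathcal U$ contains generic inputs.

#### Two neighbors of a vertex

Fix a generic input in $\mathcal U$, a vertex called $0$, and two of its neighbors, called $1$ and $2$. Write $\sigma_j,K_j,R_j$ for $\sigma_{0j},K_{0j},R_{0j}$.

Let $\pi$ be the law of $(w_1/w_0,w_2/w_0)$ under $w_0H(dw)$, restricted to $(0,\infty)^2$. By (8), its marginals are bounded above by $\sigma_1$ and $\sigma_2$. For $y=(a,b)$ put $t(y)=a/b$, and let $\nu$ be the image of $b\,\pi(da,db)$ under this map. By (G1), $\nu$ is nonatomic.

Take $L>\max K_1$ and define

$$\Psi(t)=\int\min(Lw_0,w_1,tw_2)\,dH=\int\min(a,tb)\,d\pi=\int\min(s,t)\,\nu(ds).$$

These identities also hold for the modified inputs below, whose supports stay in the convex hulls of $K_1$ and $K_2$.

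By inclusion–exclusion, $\Psi(t)$ is a signed sum of seven values of $-\log\overline C$. Since the rule is explicit, there is a finite set $P(t)\subset(0,\infty)$ with the following property. If finitely many redistributions of $\sigma_1,\sigma_2$ keep the input in $\mathcal U$ and leave $R_1,R_2$ unchanged near $P(t)$, then they leave $\Psi(t)$ unchanged.

For $t_1<t_2<t_3<t_4$, we have

$$\frac{\Psi(t_2)-\Psi(t_1)}{t_2-t_1}-\frac{\Psi(t_4)-\Psi(t_3)}{t_4-t_3}=\int\phi\,d\nu,$$

where $\phi$ is the trapezoid function equal to one on $[t_2,t_3]$ and to zero outside $(t_1,t_4)$. Therefore, if a modified input has the same values of $\Psi$ at these four points, its measure $\nu'$ satisfies

$$\nu'\big((t_1,t_4)\big)\ge\nu\big([t_2,t_3]\big).\tag{9}$$

Call $y=(a,b)$ *good* if $a$, $b$ and $t(y)$ are limits from both sides of points of $K_1$, $K_2$ and the support of $\nu$, respectively. A compact subset of the line has only countably many points that are isolated on one side. Since the measures are nonatomic, $\pi$-almost every point is good.

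Two points $(a,b)$ and $(a',b')$ are *concordant* if $(a-a')(b-b')>0$. A set with no concordant pair is *antitone*.

**Lemma 2.** *The measure $\pi$ is carried by countably many closed antitone sets.*

*Proof.* **Step 1: localization.** For open intervals $I,J$ with rational endpoints, let $E=E_{I,J}$ be the set of good points $y=(a,b)\in I\times J$ such that

$$P(t(y))\cap I\subset\{a\},\qquad P(t(y))\cap J\subset\{b\}.$$

These countably many sets cover the good points. Let $E^*$ be the set of non-isolated points of $E$, so that $E\setminus E^*$ is countable.

We claim that each $y\in E^*$ has a neighborhood containing no point of $E^*$ concordant with $y$. This suffices. Indeed, assign to $y$ an open rational box with this property. The points with the same $I$, $J$ and box form an antitone set, whose closure is also antitone. No measurability of $E$ is needed.

Suppose the claim fails at $y=(a,b)$. Then points $y'\in E^*$ concordant with $y$ converge to $y$. Label $y,y'$ as $y_\pm=(a_\pm,b_\pm)$ with $a_-<a_+$ and $b_-<b_+$, and put $t_\pm=t(y_\pm)$. By (G1), $t_-\ne t_+$.

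Exchanging the two neighbors replaces $t$ by $1/t$ and the value $\Psi(t)$ by $\Psi(t)/t$. It preserves the good points and the defining property of the sets $P(t)$. After passing to a subsequence, we may thus assume that $t_-<t_+$.

**Step 2: choice of neighborhoods.** Since $y$ is good, we can choose $a_0<a<a_1$ in $K_1\cap I$ and $b_0<b<b_3$ in $K_2\cap J$. Take them so close to $a$ and $b$ that all redistributions on $(a_0,a_1)$ and $(b_0,b_3)$ keep the input in $\mathcal U$.

Choose $b_1\in K_2$ strictly between $b$ and the barycenter of $\sigma_2$ on $(b_0,b)$. Likewise, choose $b_2\in K_2$ strictly between $b$ and the barycenter on $(b,b_3)$. Put

$$F_1=K_1\setminus(a_0,a_1),\qquad F_2=K_2\setminus(b_1,b_2).$$

For all small $\delta>0$, the following three properties hold.

- **(a)** $[a-\delta,a+\delta]\subset(a_0,a_1)$ and $[b-\delta,b+\delta]\subset(b_1,b_2)$.
- **(b)** If $|\beta-b|\le\delta$, the barycenters of $\sigma_2$ on $(b_0,\beta)$ and on $(\beta,b_3)$ lie in $(b_0,b_1)$ and in $(b_2,b_3)$, respectively.
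- **(c)** If $r_1\in F_1\cup[a-\delta,a+\delta]$, $r_2\in F_2\cup[b-\delta,b+\delta]$ and $|r_1/r_2-t(y)|\le\delta$, then $r_1\notin F_1$ and $r_2\notin F_2$.

Property (b) holds because $\sigma_2$ is nonatomic. If (c) failed for arbitrarily small $\delta$, compactness would give a point of $K_1\times K_2$ other than $y$ with ratio $t(y)$, contradicting (G1).

Fix such a $\delta$. Then fix $y'$ whose coordinates and ratio are within $\delta/2$ of those of $y$.

**Step 3: modification of the input.** Let $\varepsilon>0$ be small. Redistribute the mass of $\sigma_1$ on each of the intervals

$$(a_0,\,a_--\varepsilon),\qquad(a_-+\varepsilon,\,a_+-\varepsilon),\qquad(a_++\varepsilon,\,a_1)$$

to its two endpoints. Redistribute the mass of $\sigma_2$ on $(b_0,b_--\varepsilon)$ to $\{b_0,b_1\}$, and its mass on $(b_++\varepsilon,b_3)$ to $\{b_2,b_3\}$. This is possible by (a) and (b). The new input lies in $\mathcal U$. Denote the associated objects by a superscript $\varepsilon$.

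Let $z\in E$ be at distance less than $\varepsilon$ from $y_-$ or $y_+$. The closures of the three intervals used for $\sigma_1$ lie in $I$ and miss the first coordinate of $z$. The closures of the two used for $\sigma_2$ lie in $J$ and miss its second coordinate. By the definition of $E$, all five miss $P(t(z))$. Hence $\Psi^\varepsilon(t(z))=\Psi(t(z))$.

The points $y_\pm$ are not isolated in $E$. By (G1), we can therefore find $t_1<t_2<t_3<t_4$ at which $\Psi^\varepsilon=\Psi$, with $t_1,t_2=t_-+O(\varepsilon)$ and $t_3,t_4=t_++O(\varepsilon)$. As $y_-$ is good, (9) yields

$$\liminf_{\varepsilon\to0}\nu^\varepsilon\big((t_1,t_4)\big)\ge\nu\big((t_-,t_+)\big)>0.\tag{10}$$

**Step 4: the new marginals cannot supply this mass.** The measure $\sigma_1^\varepsilon$ is carried by $F_1$ and the two intervals $[a_\pm-\varepsilon,a_\pm+\varepsilon]$. The measure $\sigma_2^\varepsilon$ is carried by $F_2$ and the interval $[b_--\varepsilon,b_++\varepsilon]$, on which it equals $\sigma_2$.

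By (8) and (c), $\pi^\varepsilon$-almost every $(r_1,r_2)$ with $t_1<r_1/r_2<t_4$ has $r_1$ within $\varepsilon$ of $a_-$ or $a_+$, and has $r_2\in[b_--\varepsilon,b_++\varepsilon]$.

- If $r_1$ is within $\varepsilon$ of $a_-$, then $r_2<r_1/t_1\le b_-+O(\varepsilon)$.
- If $r_1$ is within $\varepsilon$ of $a_+$, then $r_2>r_1/t_4\ge b_+-O(\varepsilon)$.

Thus $r_2$ lies within $O(\varepsilon)$ of $b_-$ or $b_+$, in the interval where $\sigma_2^\varepsilon=\sigma_2$. Since $\sigma_2$ is nonatomic and $r_2$ is bounded, $\nu^\varepsilon((t_1,t_4))\to0$. This contradicts (10). ∎

#### Necessity in (ii)

Take a generic input in $\mathcal U$, and consider the ratios $r_j=w_j/w_0$, $j\sim0$, under $w_0H(dw)$. Suppose that three of them are simultaneously positive with positive probability.

Apply Lemma 2 to each of the three pairs. The joint law of the three ratios then charges a Borel subset of $(0,\infty)^3$ whose three planar projections are antitone. The marginals have no atoms in $(0,\infty)$, so this set contains two points that differ in every coordinate. Two of the three differences have the same sign, which is impossible.

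Hence at most two ratios are positive, almost surely. By (8), the expected number of positive ratios is $\Theta_0$. Therefore $\Theta_0\le2$.

#### Necessity in (i)

Take any generic input. By (8), for $H$-almost every $w$, we have $w_j/w_i\in K_{ij}$ on every edge with $w_iw_j>0$. By (G2), the subgraph induced by $\{i:w_i>0\}$ has no cycle. By the argument for (ii), its degrees are at most two. Its connected components are therefore induced paths of $G$.

Let $\Omega_\gamma$ be the set of $w$ for which $\gamma$ is one of these components, and put

$$q_{\gamma i}=\int_{\Omega_\gamma}w_i\,dH,\qquad i\in\gamma.$$

The first line of (5) is the identity $\int w_i\,dH=1$. The second is $\int w_i1_{\{w_j>0\}}\,dH=\theta_{ij}$, which follows from (8). On each edge of $\gamma$, we also have

$$q_{\gamma i}\min K_{ij}\le q_{\gamma j}\le q_{\gamma i}\max K_{ij}.$$

The rule is defined on all inputs. Lemma 1, applied to $\sigma_{ij}=\theta_{ij}\delta_{\theta_{ji}/\theta_{ij}}$, provides generic inputs for which each $K_{ij}$ shrinks to $\{\theta_{ji}/\theta_{ij}\}$. Any limit point of the corresponding bounded vectors $q$ solves (5).

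#### Necessity in (iii)

Start from a finitely supported input in $\mathcal U$, and fix $L$ larger than all the atoms of the measures $\sigma_{0j}$. For a non-adaptive rule, $P(t)$ can be chosen independently of the input, as the set of values in $(0,\infty)$ of finitely many Borel functions of $t$. Taking a union, we may use the same set for all pairs of neighbors of $0$.

The Borel set $N=\{(a,b):a\in P(a/b)\}$ meets each ray from the origin in finitely many points. By the Kuratowski–Ulam theorem [12, Theorem 8.41], a Borel subset of a product of Polish spaces whose sections are all meager is itself meager. So $N$ is meager. Choose a generic input in $\mathcal U$ avoiding $N$ as in Lemma 1, with all $K_{0j}\subset(0,L)$.

Suppose that $\pi\ne0$ for two neighbors $1,2$. There are then uncountably many good points $y=(a,b)$. Each has an open rational interval $I\ni a$ disjoint from $P(t(y))$. For some $I$, the set $E$ of these points is uncountable, so it has a non-isolated point $y=(a,b)$.

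Choose $a_0<a<a_1$ in $K_1\cap I$ close to $a$, and redistribute the mass of $\sigma_1$ on $(a_0,a_1)$ to the endpoints. The new input lies in $\mathcal U$ and has the same values of $\Psi$ on $t(E)$. Its measure $\pi'$ is carried by $(K_1\setminus(a_0,a_1))\times K_2$. By (G1) and compactness, $\nu'$ vanishes near $t(y)$.

Take four distinct points of $E$ close to $y$, with ratios $t_1<t_2<t_3<t_4$. Then $\nu'((t_1,t_4))=0$, whereas $\nu([t_2,t_3])>0$ because the points are good. This contradicts (9).

So at most one ratio $w_j/w_0$, $j\sim0$, is positive almost surely, and (8) gives $\Theta_0\le1$. ∎

### Proof of Corollary 1

Take all exponents equal to one. The first statement follows from Theorem 1, and sufficiency in the second follows from Theorem 3.

Conversely, let $q$ solve (5). If $q_{\gamma i}>0$, the third line shows that $q_{\gamma j}>0$ for all $j\in\gamma$. The first two lines then force $\gamma$ to contain all neighbors of each of its vertices. Thus $\gamma$ is a connected component of $G$. By the first line, every vertex belongs to such a path. ∎

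### Proof of Proposition 2

We first define smoothings $\mathbf C\mapsto\mathbf C^{(n)}$, $n\ge2$.

- In the general setting, extend $C(u,v)-uv$ to a function that is odd and 2-periodic in each variable. Convolve it with a product of even smooth densities supported in $[-1/n,1/n]$, and add back $uv$. This preserves the boundary values and the nonnegativity of rectangle masses, so the result is a smooth copula.
- In the max-stable setting, replace $\ell(x,y)$ by $E\,\ell(x,yZ_n)$, where $Z_n$ has mean one and a smooth density supported in $[1-1/n,1+1/n]$. The result has the form (3) and is smooth for $x,y>0$.

In both cases $\mathbf C^{(n)}\to\mathbf C$ uniformly. Moreover, the smoothed representing function at a point depends only on the original values within distance $O(1/n)$ of that point.

Fix a free ultrafilter on the positive integers. Assign to $\mathbf C$ the limit, along this ultrafilter, of the outputs for $\mathbf C^{(n)}$. The limit is a copula, by compactness of the set of copulas. Max-stability and (2) pass to the limit. So do the bounds of Theorem 2, because $d_{TV}$ is lower semicontinuous under weak convergence.

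For fixed $u$, the certificates $P_n$ of $(\mathbf C^{(n)},u)$ have bounded size. They therefore converge along the ultrafilter to a finite set $P$. If $\mathbf C'$ agrees with $\mathbf C$ near $P$, then the two smoothed inputs agree near $P_n$ for all $n$ in a set of the ultrafilter. The two limits coincide at $u$, so $P$ is a certificate for the new rule. ∎
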